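\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{assumptionP}{Assumption P}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\hR}{\widehat{R}_n}
\newcommand{\Ball}{\mathsf{B}}
\newcommand{\Soft}{\mathsf{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Landscape of Sparse Empirical Risk without Gradient Linearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider estimating an $s$-sparse vector in $\R^p$ by minimizing an $\ell_1$-regularized non-convex empirical risk. A uniform convergence theorem of Mei, Bai and Montanari shows that order $s\log p$ samples bring all stationary points close to the truth, provided the population risk is well behaved. It relies on a structural hypothesis on the loss, generalized gradient linearity, which their theory for $n>p$ does not need.

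We determine what remains true without this hypothesis. With the best regularization, the worst-case error of a stationary point is of order $\sqrt{(s\log p)/n}+\sqrt{sp}/n$. The required sample size is therefore the geometric mean $\sqrt{sp}$ of the sparsity and the dimension, although $s\log p$ samples still suffice for the global minimizer. The lower bound is an explicit loss that meets all their other assumptions and has a strongly convex population risk. It applies to the output of proximal gradient descent, started at the origin or at random, and also to the SCAD and MCP penalties.

We then quantify the role of the condition number $\kappa$ of the population risk. Up to a logarithm, $\min\{\kappa^{2/3}s,\sqrt{sp}\}$ samples are necessary and sufficient for all stationary points to be accurate. Up to constants, $\min\{\kappa s,p\}\log p$ samples are necessary and sufficient for uniqueness. For bounded $\kappa$ this gives a unique stationary point from $s\log p$ samples, even for losses that violate restricted strong convexity.
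\end{abstract}

\section{Introduction}

Let $z_1,\dots,z_n$ be i.i.d.\ data and let $\ell(\theta;z)$ be a smooth loss, not necessarily convex in $\theta\in\R^p$. The empirical and population risks are
\[
\hR(\theta)=\frac1n\sum_{i=1}^n\ell(\theta;z_i),\qquad R(\theta)=\E\,\ell(\theta;Z).
\]
When the minimizer $\theta_0$ of $R$ has $s$ non-zero entries and $n\ll p$, a standard estimator solves
\begin{equation}\label{eq:problem}
\begin{aligned}
\text{minimize}\quad&\hR(\theta)+\lambda\|\theta\|_1,\\
\text{subject to}\quad&\|\theta\|_2\le r.
\end{aligned}
\end{equation}
Descent algorithms find stationary points of \eqref{eq:problem}. One would like to know how many samples are needed before all these points are close to $\theta_0$, and how many before only one is left.

Mei, Bai and Montanari \cite{MBM} approach such questions through the uniform convergence of derivatives. For $n\gtrsim p\log p$ their theory covers any sufficiently regular loss with a sub-Gaussian gradient and a sub-exponential Hessian. For $n\ll p$ they prove that
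\begin{equation}\label{eq:MBM}
\sup_{\theta}\frac{|\ip{\nabla\hR(\theta)-\nabla R(\theta)}{\theta-\theta_0}|}{\|\theta-\theta_0\|_1}\lesssim\sqrt{\frac{\log(np)}{n}},
\end{equation}
and in their applications they deduce that all stationary points have error of order $\sqrt{(s\log p)/n}$. The bound \eqref{eq:MBM} comes with an additional hypothesis, \emph{generalized gradient linearity}:
\begin{equation}\label{eq:GGL}
\ip{\nabla\ell(\theta;z)}{\theta-\theta_0}=g\big(\ip{\theta-\theta_0}{\phi(z)};z\big),
\end{equation}
where $g(\cdot\,;z)$ is Lipschitz and vanishes at zero, and $\phi(Z)$ is a centered sub-Gaussian vector. This is close to asking for a generalized linear model. It enters the proof only through the Rademacher contraction inequality, so one may hope that a different argument would remove it.

We show that it cannot be removed, and we compute the cost of doing without it.

\begin{description}
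\item[Uniform convergence.] Without \eqref{eq:GGL}, the rate in \eqref{eq:MBM} is $\sqrt{(\log p)/n}+\sqrt p/n$, and the second term is attained (Section~\ref{sec:uniform}).

\item[A barrier at $n\asymp\sqrt{sp}$.] For a suitable $\lambda$, every stationary point has error $O(\sqrt{(s\log p)/n}+\sqrt{sp}/n)$. Our main result, Theorem~\ref{thm:lower}, is the matching lower bound. We construct a loss with strongly convex population risk such that, for every $\lambda$, proximal gradient descent ends at distance $\gtrsim\min\{1,\sqrt{sp}/n\}$ from $\theta_0$. With the usual choice $\lambda\asymp\sqrt{(\log p)/n}$, the error is of order one throughout the range $\log p\ll n\ll p/\log p$, already for $s=2$.

\item[The condition number.] Such examples must be ill conditioned. In terms of a condition number $\kappa\in[1,\infty]$ of $R$, three properties of the landscape appear at three different sample sizes:
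\begin{center}
\begin{tabular}{lll}
\toprule
Property & Sufficient & Necessary\\
\midrule
global minimizer accurate & $s\log p$ & $s\log(p/s)$ (classical)\\
all stationary points accurate & $s\log p+\min\{\kappa^{2/3}s\log p,\sqrt{sp}\}$ & $\min\{\kappa^{2/3}s,\sqrt{sp}\}$\\
stationary point unique & $\min\{\kappa s,p\}\log p$ & $\min\{\kappa s,p\}\log p$\\
\bottomrule
\end{tabular}
\end{center}

\item[Applications.] For the classification and robust regression models of \cite{MBM}, we lower the sample size for uniqueness from $s\log^2p$ to $s\log p$ and drop three hypotheses. We also show that the $\ell_1$-constrained problem can need $\sqrt{sp}$ samples when the $\ell_1$-penalized one needs only $s\log p$ (Section~\ref{sec:applications}).
\end{description}

The quantity $\sqrt{sp}$ has a simple explanation. A perturbation of $\theta$ of Euclidean length $\eps=\sqrt{s/p}$ has $\ell_1$ norm at most $\sqrt s$, which is comparable to that of $\theta_0$, and it may point in any direction. If it points along the sample mean, its correlation with a typical data point is $\sqrt{p/n}$ standard deviations. For a fresh data point this event has probability $e^{-cp/n}$, so a sub-exponential Hessian may be as large as $p/n$ on it. Curvature $p/n$ over a length $\eps$ creates a slope $\sqrt{sp}/n$. For $n\ll\sqrt{sp}$ this exceeds the slope of the population risk.

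\subsection{Notations}

We write $\Ball(r)$ for the centered Euclidean ball in $\R^p$, $\Ball(\theta,r)$ for its translate, and $\|v\|_0$ for the number of non-zero entries of $v$. The sub-Gaussian and sub-exponential Orlicz norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$. Soft thresholding is $\Soft_\lambda(u)=\mathrm{sign}(u)(|u|-\lambda)_+$, and scalar functions act on vectors entrywise. Throughout,
\[
\Delta=\theta-\theta_0,\qquad D_n=\hR-R,\qquad \omega=\sqrt{(\log p)/n}.
\]
We assume $p\ge2$ and, as in \cite{MBM}, $n\le p^{100}$. The constants $C,c>0$ may change from line to line. Statements from \cite{MBM} are numbered as in the arXiv version.

\section{Related literature}

\noindent\emph{Stationary points of sparse M-estimators.} The usual route to guarantees for stationary points, or for the limits of gradient methods, is restricted strong convexity or a related bound on the empirical process \cite{NRWY,ANW,LW15,WLZ,EvdG}. This condition is assumed in the general theorems and then verified for particular models. Uniqueness is proved in \cite{LW17,Loh} for suitable non-convex penalties, and in \cite{MBM} for the $\ell_1$ penalty in two models. We are not aware of earlier work that determines the sample size for general losses under tail assumptions alone. Our upper bounds use the idea that the optimality conditions limit the size of the support. It appears in \cite{BRT,BC} for convex losses, and in \cite{MBM}.

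\medskip
\noindent\emph{Uniform convergence of gradients.} Foster, Sekhari and Sridharan \cite{FSS} obtain norm-based bounds through a chain rule for Rademacher complexity, which exploits a compositional form of the loss. Xu and Zeevi \cite{XZ} apply generic chaining to gradients with sub-exponential increments and sharpen the results of \cite{MBM} for $n\gtrsim p$. Theorem~\ref{thm:uniform} applies the same tool on the $\ell_1$ ball. For Gaussian index models with $n$ proportional to $p$, much finer descriptions come from the Kac--Rice formula \cite{AMS,MS,MBB}.

\medskip
\noindent\emph{Lower bounds.} The closest result in form is that of Zhang, Wainwright and Jordan \cite{ZWJ}. They exhibit bad local minima for least squares with coordinate-separable penalties, using fixed designs with very small restricted eigenvalues. In our examples the data are i.i.d.\ and the population Hessian is at least the identity. Wang, D\'iaz and Jiang \cite{WDJ} show that benign landscapes need not transfer to the sample for non-smooth losses. Our main construction borrows from stochastic convex optimization the idea of extra coordinates that memorize the sample \cite{Fel}, and of a linear term that steers gradient descent to the overfitting region \cite{AKL}. The correlation between a data point and the sample mean is the statistic used in tracing attacks \cite{DSSUV}. The difficulties specific to our setting are to respect a dimension-free tail bound on the Hessian, and to keep many coordinates active against the $\ell_1$ penalty.

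\section{Main results}

The loss is twice continuously differentiable in $\theta$, and differentiation commutes with expectation. The following are Assumptions 1--4 of \cite{MBM}. Each is required for all $\theta\in\Ball(r)$.

\begin{assumption}[Gradient noise]\label{a1}
$\E\exp\ip{v}{\nabla\ell(\theta;Z)-\nabla R(\theta)}\le\exp(\tau^2\|v\|_2^2/2)$ for all $v\in\R^p$.
\end{assumption}
\begin{assumption}[Hessian noise]\label{a2}
$\E\exp\big(|\ip{v}{(\nabla^2\ell(\theta;Z)-\nabla^2R(\theta))v}|/\tau^2\big)\le2$ for all $v\in\Ball(1)$.
\end{assumption}
\begin{assumption}[Regularity]\label{a3}
For a constant $c_h\ge0$, we have $\|\nabla^2R\|_{\op}\le\tau^2p^{c_h}$ at some point of $\Ball(r)$, and $\nabla^2\ell(\cdot\,;z)$ is $J(z)$-Lipschitz in operator norm with $\E J(Z)\le\tau^3p^{c_h}$.
\end{assumption}
\begin{assumption}[Bounded gradient]\label{a4}
$\|\nabla\ell(\theta;Z)\|_\infty\le T_*$ almost surely.
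\end{assumption}

Our upper bounds do not use Assumption~\ref{a4}. We say that an example satisfies some of these assumptions \emph{with universal constants} if $r=5$ and $\tau,c_h,T_*$ are numerical constants.

\subsection{Uniform convergence of the directional gradient}\label{sec:uniform}

\begin{theorem}\label{thm:uniform}
Under Assumptions \ref{a1} and \ref{a2}, there is a constant $C=C(r,\tau,\delta)$ such that the following holds with probability at least $1-\delta$. For all $\theta\in\Ball(r)\setminus\{\theta_0\}$, with $k=\|\Delta\|_0$,
\[
\frac{|\ip{\nabla\hR(\theta)-\nabla R(\theta)}{\Delta}|}{\|\Delta\|_1}\le C\left(\sqrt{\frac{\log p}{n}}+\frac{\sqrt k\log(ep/k)}{n}\right)\le 2C\left(\sqrt{\frac{\log p}{n}}+\frac{\sqrt p}{n}\right).
\]
\end{theorem}

The term $\sqrt p/n$ is present even for the simplest population risk.

\begin{proposition}\label{prop:rsc}
There is a universal constant $C_0$ such that the following holds for $1\le s\le p/2$ and $p\ge C_0n$. There is a model satisfying Assumptions \ref{a1}--\ref{a4} with universal constants, in which $R(\theta)=\frac12\|\theta-\theta_0\|_2^2$, $\theta_0$ is an $s$-sparse unit vector and $\nabla\hR(\theta_0)=0$, such that with probability at least $1-e^{-n}$:
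\begin{enumerate}
\item[$(a)$] Some $\theta$ satisfies $\frac12\le\|\Delta\|_2\le1$, $\|\Delta\|_1\le\sqrt s+3n/\sqrt p$ and $\ip{\nabla\hR(\theta)}{\Delta}\le-1$.
\item[$(b)$] If $n\le\sqrt{sp}/100$, then $\hR$ has a local minimum with $\|\theta\|_1<\|\theta_0\|_1$ and $\|\Delta\|_2\ge\frac12$.
\end{enumerate}
\end{proposition}

For $s=1$, part $(a)$ shows that the left side of \eqref{eq:MBM} is at least $\frac14\min\{1,\sqrt p/n\}$. Hence \cite[Theorem 3$(a)$]{MBM} is false without \eqref{eq:GGL}. Part $(a)$ also rules out the restricted strong convexity condition of \cite{LW15},
\[
\ip{\nabla\hR(\theta)-\nabla\hR(\theta_0)}{\Delta}\ge c\|\Delta\|_2^2-C\frac{\log p}{n}\|\Delta\|_1^2\qquad(\|\Delta\|_2\le1),
\]
whenever $s\log p\ll n\ll p/\log p$.

\subsection{Stationary points: upper bounds}

A point $\theta\in\Ball(r)$ is \emph{stationary} for \eqref{eq:problem} if
\begin{equation}\label{eq:kkt}
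\nabla\hR(\theta)+\lambda v+\nu\theta=0
\end{equation}
for some $v\in\partial\|\theta\|_1$ and $\nu\ge0$, where $\nu=0$ unless $\|\theta\|_2=r$. Every local minimum is stationary.

\begin{assumptionP}[Population risk]
We have $\|\theta_0\|_0\le s$ and $\|\theta_0\|_2\le r/2$. For some $\mu>0$ and $\kappa\in[1,\infty]$, and all $\theta\in\Ball(r)$,
\[
\ip{\nabla R(\theta)}{\Delta}\ge\mu\|\Delta\|_2^2,\qquad\|\nabla R(\theta)\|_2^2\le\kappa\mu\,\ip{\nabla R(\theta)}{\Delta}.
\]
The second inequality is void if $\kappa=\infty$.
\end{assumptionP}

This is a form of the regularity condition of \cite{CLS}. If $\nabla R(\theta_0)=0$ and $\mu I\preceq\nabla^2R\preceq HI$, it holds with $\kappa=H/\mu$. If only the first inequality and $\|\nabla^2R\|_\op\le H$ are known, it holds with $\kappa=H^2/\mu^2$. Define
\[
\overline\lambda=\sqrt{\frac{\log p}{n}}+\min\left\{\frac{\sqrt p}{n},\ \kappa^{1/3}\sqrt{\frac{\log p}{n}}\right\}.
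\]

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{a1}--\ref{a3} and P, there is a constant $C$ depending on $(r,\tau,c_h,\mu,\delta)$, but not on $(n,p,s,\kappa)$, such that with probability at least $1-\delta$ the following hold for all $\lambda$:
\begin{enumerate}
\item[$(a)$] If $\lambda\ge C\sqrt{(\log p)/n}$, every global minimizer of \eqref{eq:problem} lies in $\Ball(\theta_0,C\lambda\sqrt s)$.
\item[$(b)$] If $\lambda\ge C\overline\lambda$, every stationary point lies in $\Ball(\theta_0,2\lambda\sqrt s/\mu)$.
\item[$(c)$] Suppose also that $\nabla^2R\succeq\mu I$ on $\Ball(\theta_0,\eps_0)$, where $\eps_0\le r/2$. If $C\overline\lambda\le\lambda\le\mu\eps_0/(2\sqrt s)$ and $n\ge C\min\{\kappa s,p\}\log p$, then there is exactly one stationary point. It has at most $16\kappa s$ non-zero entries.
\end{enumerate}
\end{theorem}

Part $(c)$ applies with $\kappa=1$ to the model of Proposition~\ref{prop:rsc}. That model has a unique stationary point once $n\gtrsim s\log p$, although restricted strong convexity fails for it.

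\subsection{Stationary points: lower bounds}

The lower bound covers a wider family of penalties. Call $q\in C^1(\R)$ \emph{admissible} if $q(0)=0$ and $|q'(u)|\le|u|/2$ for all $u$, and consider the objective
\begin{equation}\label{eq:general}
L_n(\theta)=\hR(\theta)+\lambda\|\theta\|_1-\sum_{j=1}^pq(\theta_j),\qquad\theta\in\Ball(r).
\end{equation}
The choice $q=0$ gives \eqref{eq:problem}. The SCAD and MCP penalties with shape parameter at least $2$ are also of this form. With $\Pi$ the projection onto $\Ball(r)$, proximal gradient descent with step size $\gamma$ reads
\begin{equation}\label{eq:pgd}
\theta(k+1)=\Pi\,\Soft_{\gamma\lambda}\Big(\theta(k)-\gamma\nabla\hR(\theta(k))+\gamma q'(\theta(k))\Big).
\end{equation}
Every local minimum of \eqref{eq:general} is a fixed point of this iteration.

\begin{theorem}\label{thm:lower}
There are universal constants $C_0,c_0>0$ such that the following hold for $2\le s\le p/2$ and $p\ge C_0n$.
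\begin{enumerate}
\item[$(a)$] Let $\underline\lambda=c_0\min\{1,\sqrt p/n\}$ and $\mathcal E=\frac12\min\{1,\underline\lambda\sqrt s\}$. There is a model satisfying Assumptions \ref{a1}--\ref{a4} with universal constants, with $\nabla^2R\succeq I$ and an $s$-sparse minimizer $\theta_0\in\Ball(r/3)$, such that with probability at least $1-e^{-n}$, for all $\lambda\ge0$ and all admissible $q$:
\begin{enumerate}
\item[$(i)$] The objective \eqref{eq:general} has a local minimum at distance at least $\mathcal E$ from $\theta_0$.
\item[$(ii)$] For every step size $0<\gamma\le1/\sup_\theta\|\nabla^2R(\theta)\|_\op$, and every initialization with $\|\theta(0)\|_2\le2$ and $|\theta_1(0)|\le1/4$, we have $\liminf_k\|\theta(k)-\theta_0\|_2\ge\mathcal E$.
\item[$(iii)$] If $\lambda\le\underline\lambda$, both statements hold with $1/2$ in place of $\mathcal E$.
\end{enumerate}
\item[$(b)$] For every $\kappa\ge C_0$, there is a model satisfying Assumptions \ref{a1}--\ref{a3} with universal constants, with $I\preceq\nabla^2R\preceq\kappa I$ and an $s$-sparse minimizer $\theta_0\in\Ball(r/3)$, for which the same conclusions hold with
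\[
\underline\lambda=c_0\min\left\{1,\ \frac{\sqrt p}{n},\ \frac{\kappa^{1/3}}{\sqrt n}\right\}.
\]
\end{enumerate}
\end{theorem}

With $\lambda=C\overline\lambda$, Theorem~\ref{thm:upper}$(b)$ bounds the error by a constant times $\sqrt{(s\log p)/n}+\sqrt{sp}/n$. For $s\le p^{0.99}$ the first term is the minimax rate for a sparse normal mean \cite{DJHS}. Theorem~\ref{thm:lower}$(a)$ matches the second term up to a constant, until it reaches the size of the parameter set. The restriction $p\ge C_0n$ loses nothing, since otherwise the first term dominates.

The parameter $\lambda$ in Theorem~\ref{thm:lower} may be chosen after seeing both the data and $\theta_0$. The initializations include the origin and, with high probability, the choice $\theta(0)\sim\mathsf N(0,I/p)$ used for sparse problems in the experiments of \cite{MBM}. As is usual for worst-case bounds, the model depends on $(n,p,s)$.

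\begin{remark}\label{rem:higher}
Tail conditions on higher derivatives of the noise would not help. In the model of part $(b)$, every $j$-th directional derivative of $\ell-R$ is bounded by $C_jW^j$ for a random variable $W$ with $\|W\|_{\psi_2}\le1$; see \eqref{eq:derivs}. These are the tails of a generalized linear loss with bounded derivatives and sub-Gaussian features. For $\kappa\ge(p/n)^{3/2}$ this model still has error $\gtrsim\min\{1,\sqrt{sp}/n\}$.
\end{remark}

\begin{remark}
Part $(b)$ shows that the exponent $1/3$ in $\overline\lambda$ is optimal. When the term containing $\kappa$ dominates, our upper and lower bounds differ by a factor $\sqrt{\log p}$. We have not closed this gap.
\end{remark}

The sample size for uniqueness is sharp, including its logarithmic factor.

\begin{theorem}\label{thm:nonunique}
There is a universal constant $c_0>0$ such that the following holds for $2\le s\le p/2$, $\kappa\ge18$ and $n\le c_0\min\{\kappa s,p\}\log p$. There is a model satisfying Assumptions \ref{a1}--\ref{a4} with universal constants, with $I\preceq\nabla^2R\preceq\kappa I$ and an $s$-sparse minimizer of unit norm, such that \eqref{eq:problem} has at least two local minima for every sample and every $\lambda\in[1/p,\,1/(2\sqrt s)]$.
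\end{theorem}

This interval contains all the values of $\lambda$ allowed in Theorem~\ref{thm:upper}$(c)$ with $\mu=\eps_0=1$.

\section{Applications}\label{sec:applications}

\subsection{Binary classification and robust regression}

Let $z=(y,x)$, where $X$ is centered and $\tau^2$-sub-Gaussian, and the smallest eigenvalue of $\E XX^{\mathsf T}$ is bounded below by a positive constant. We consider the two models of \cite[Assumptions 6 and 9]{MBM}.

In \emph{classification}, $Y\in\{0,1\}$, $\Prob(Y=1\mid X)=\sigma(\ip{\theta_0}{X})$ and $\ell(\theta;z)=(y-\sigma(\ip{\theta}{x}))^2$. The function $\sigma:\R\to[0,1]$ has $\sigma'>0$ and three bounded derivatives.

In \emph{robust regression}, $Y=\ip{\theta_0}{X}+\eta$ with independent symmetric noise $\eta$, and $\ell(\theta;z)=\varrho(y-\ip{\theta}{x})$. The function $\varrho$ is even, is non-decreasing on $\R_+$ and has three bounded derivatives. The map $u\mapsto\E\varrho'(u+\eta)$ is positive for $u>0$ and has a positive derivative at $0$.

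\begin{corollary}\label{cor:glm}
In either model, suppose $\|\theta_0\|_0\le s$ and $\|\theta_0\|_2\le r/3$. There are constants $C,c$, independent of $(n,p,s)$, such that the following holds with probability at least $1-\delta$ when $n\ge Cs\log p$. For $C\sqrt{(\log p)/n}\le\lambda\le c/\sqrt s$, problem \eqref{eq:problem} has a unique stationary point $\hat\theta$. It satisfies $\|\hat\theta\|_0\le Cs$ and $\|\hat\theta-\theta_0\|_2\le C\lambda\sqrt s$.
\end{corollary}

\begin{proof}
The loss is a function of $\ip{\theta}{x}$ with three bounded derivatives, which gives Assumptions \ref{a1}--\ref{a3}. By \cite[Appendices E.1.1 and F.1]{MBM}, there are dimension-free constants $\mu,\eps_0,H$ with $\ip{\nabla R}{\Delta}\ge\mu\|\Delta\|_2^2$ and $\|\nabla^2R\|_\op\le H$ on $\Ball(r)$, and $\nabla^2R\succeq\mu I$ on $\Ball(\theta_0,\eps_0)$. Apply Theorem~\ref{thm:upper} with $\kappa=H^2/\mu^2$.
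\end{proof}

For comparison, \cite[Theorems 5 and 7]{MBM} obtain uniqueness for $n\gtrsim s\log^2p$. They also assume that the features are bounded, that they have a density, and that derivatives of $\sigma$ or $\varrho$ decay at infinity.

\subsection{Penalized versus constrained estimation}

Suppose that we minimize $\hR$ over $\{\theta\in\Ball(r):\|\theta\|_1\le\|\theta_0\|_1\}$, with the ideal $\ell_1$ radius. A stationary point satisfies $\ip{\nabla\hR(\theta)}{\Delta}\le0$ and $\|\Delta\|_1\le2\sqrt s\|\Delta\|_2$. By Theorem~\ref{thm:uniform} and Assumption P, its error is $O(\sqrt{(s\log p)/n}+\sqrt{sp}/n)$.

Proposition~\ref{prop:rsc}$(b)$ shows that order $\sqrt{sp}$ samples are necessary here even when $\kappa=1$. For the same loss, the penalized problem has a unique stationary point from order $s\log p$ samples. The reason for the difference is that the penalty forces stationary points to be exactly sparse, while the constraint has no effect on points in its interior.

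\appendix

\section{Some useful tools}

Standard facts on sub-Gaussian and sub-exponential variables can be found in \cite{Ver}. We use Bernstein's inequality in the following form. An average of $n$ independent centered variables with $\psi_1$ norm at most $K$ exceeds $CK(\sqrt{u/n}+u/n)$ in absolute value with probability at most $2e^{-u}$.

For $T\subset\R^d$, let $N(T,\eps)$ be the least number of Euclidean balls of radius $\eps$ that cover $T$, and let $\mathsf w(T)=\E\sup_{t\in T}\ip{g}{t}$ with $g\sim\mathsf N(0,I)$. The next lemma is \cite[Theorem 3.5]{Dir}, combined with the majorizing measure theorem $\gamma_2(T)\le C\mathsf w(T)$ and the entropy bound on $\gamma_1(T)$ \cite{Tal}.

\begin{lemma}\label{lem:chain}
Let $(X_t)_{t\in T}$ be a continuous process on a set $T\subset\R^d$ of diameter $D$. Suppose that $\Prob\big(|X_t-X_{t'}|>(a\sqrt u+bu)\|t-t'\|_2\big)\le2e^{-u}$ for all $t,t'$ and $u\ge0$. Then for $t_0\in T$ and $u\ge1$, with probability at least $1-e^{-u}$,
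\[
\sup_{t\in T}|X_t-X_{t_0}|\le Ca\big(\mathsf w(T)+D\sqrt u\big)+Cb\Big(\int_0^\infty\log N(T,\eps)\,d\eps+Du\Big),
\]
where $C$ is universal.
\end{lemma}

\begin{lemma}\label{lem:entropy}
For $1\le k\le p$, the set $K_k=\{v\in\R^p:\|v\|_1\le1,\ \|v\|_0\le k\}$ satisfies
\[
\mathsf w(K_k)\le\sqrt{2\log(2p)},\qquad\int_0^\infty\log N(K_k,\eps)\,d\eps\le C\sqrt k\log(ep/k).
\]
\end{lemma}

\begin{proof}
The first claim follows from $\mathsf w(K_k)\le\E\|g\|_\infty$. By Maurey's argument, each point of the unit $\ell_1$ ball is within $l^{-1/2}$ of an average of $l$ vectors from $\{0,\pm e_1,\dots,\pm e_p\}$. For $l\le p$ there are at most $\binom{2p+l}{l}\le(3ep/l)^l$ such averages. Taking $l=\lceil\eps^{-2}\rceil$ gives
\[
\log N(K_k,\eps)\le2\eps^{-2}\log(3ep\eps^2)\qquad(k^{-1/2}\le\eps\le1).
\]
For smaller $\eps$, choose a support of size $k$, cover the $\ell_1$ ball of $\R^k$ at scale $k^{-1/2}$ as above, and refine each ball by the volume bound. This gives
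\[
\log N(K_k,\eps)\le k\log(ep/k)+k\log(3e)+k\log\big(3/(\eps\sqrt k)\big)\qquad(\eps<k^{-1/2}).
\]
Each of the two bounds integrates over its range to at most $C\sqrt k\log(ep/k)$.
\end{proof}

The last tool is the covering argument of \cite[Theorems 1 and 3$(b)$]{MBM}, applied at all sparsity levels at once.

\begin{lemma}\label{lem:net}
Under Assumptions \ref{a1}--\ref{a3}, there is $C=C(r,\tau,c_h,\delta)$ such that the following holds with probability at least $1-\delta$. For all $k\ge1$ and all $k$-sparse $\theta\in\Ball(r)$ and $v\in\Ball(1)$,
\[
|\ip{\nabla D_n(\theta)}{v}|\le C\omega\sqrt k,\qquad|\ip{v}{\nabla^2D_n(\theta)v}|\le C(\omega\sqrt k+\omega^2k).
\]
\end{lemma}

\begin{proof}
We may take $k\le p$. By polarization, Assumption~\ref{a2} gives
\begin{equation}\label{eq:polar}
\big\|\ip{v}{(\nabla^2\ell(\theta;Z)-\nabla^2R(\theta))v'}\big\|_{\psi_1}\le C\tau^2\|v\|_2\|v'\|_2.
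\end{equation}
Hence $\|\nabla D_n(0)\|_2$, the Frobenius norm of $\nabla^2D_n(0)$ and the Lipschitz constant of $\nabla^2D_n$ all have expectation at most $Cp^{1+c_h}$. By Markov's inequality, with probability at least $1-\delta/2$ both functions in the statement are $Cp^{1+c_h}$-Lipschitz in $(\theta,v)\in\Ball(r)\times\Ball(1)$.

The $k$-sparse pairs admit a $p^{-51-c_h}$-net of size $e^{Ck\log p}$. The discretization error is at most $Cp^{-50}\le C\omega$. On the net, apply the sub-Gaussian tail bound to the gradient and Bernstein's inequality to the Hessian, with $u$ a large multiple of $k\log p$. A union bound over the net and over $k$ concludes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:uniform}: Uniform convergence}

\noindent{\bf Step 1.} \emph{Decompose into shells.}
Let $b_j=2^jr$ for $0\le j\le\lceil\log_2(2\sqrt p)\rceil$. Shell $0$ consists of the $\theta\in\Ball(r)$ with $0<\|\Delta\|_1\le r$, and shell $j\ge1$ of those with $b_j/2<\|\Delta\|_1\le b_j$. Put $v=\Delta/\|\Delta\|_1$. Since $\|\Delta\|_2\le2r$, we have $\|v\|_2\le4r/b_j$ on shell $j$.

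Let $T_{j,k}$ consist of $(0,0)$ and the pairs $(\Delta/b_j,v)$ with $\theta$ in shell $j$ and $\|\Delta\|_0=k$. Then $T_{j,k}\subset K_k\times K_k$. On this set define $X_{(\Delta/b_j,v)}=\ip{\nabla D_n(\theta_0+\Delta)}{v}$.

\medskip
\noindent{\bf Step 2.} \emph{Bound the increments.}
With $\bar\ell=\ell-R$, one sample contributes to an increment of $X$ the quantity
\[
\ip{\nabla\bar\ell(\theta;Z)}{v-v'}+\int_0^1\big\langle v',\nabla^2\bar\ell\big(\theta'+u(\theta-\theta');Z\big)(\theta-\theta')\big\rangle\,du.
\]
By Assumption~\ref{a1} and \eqref{eq:polar}, its $\psi_1$ norm is at most $C\tau\|v-v'\|_2+Cr\tau^2\|\Delta-\Delta'\|_2/b_j$. So Lemma~\ref{lem:chain} applies with $a=C/\sqrt n$ and $b=C/n$.

\medskip
\noindent{\bf Step 3.} \emph{Conclusion.}
Take $u=C\log p$, large enough for a union bound over $(j,k)$. By Lemma~\ref{lem:entropy},
\[
\sup_{T_{j,k}}|X|\le C\omega+\frac{C\sqrt k\log(ep/k)+C\log p}{n}.
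\]
The theorem follows because $\frac12\log p\le\sqrt k\log(ep/k)\le2\sqrt p$. \qed

\section{Proof of Theorem \ref{thm:upper}: Upper bounds}

We use three events, each of probability at least $1-\delta/3$: those of Theorem~\ref{thm:uniform} and Lemma~\ref{lem:net}, and \eqref{eq:values} below. Since $\theta_0$ is $s$-sparse, every $v\in\partial\|\theta\|_1$ satisfies
\begin{equation}\label{eq:decomp}
\ip{v}{\Delta}\ge\|\theta\|_1-\|\theta_0\|_1\ge\|\Delta\|_1-2\sqrt s\,\|\Delta\|_2.
\end{equation}

\noindent{\bf Part $(a)$.}
Integrating the gradient along a segment and using Jensen's inequality shows that $D_n(\theta)-D_n(\theta')$ is $\tau^2\|\theta-\theta'\|_2^2/n$-sub-Gaussian. Apply Lemma~\ref{lem:chain}, with $b=0$, to the sets $\{\theta\in\Ball(r):\|\Delta\|_1\le2^j\omega\}$ for $0\le j\le C\log p$. We obtain
\begin{equation}\label{eq:values}
|D_n(\theta)-D_n(\theta_0)|\le C\omega(\|\Delta\|_1+\omega)\qquad\text{for all }\theta\in\Ball(r).
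\end{equation}
Assumption P gives $R(\theta)-R(\theta_0)\ge\mu\|\Delta\|_2^2/2$. If $\theta$ is a global minimizer and $\lambda\ge C\omega$, comparison with $\theta_0$ and \eqref{eq:decomp} yield $\mu\|\Delta\|_2^2/2\le2\lambda\sqrt s\|\Delta\|_2+\lambda^2$. This proves the claim.

\medskip
\noindent{\bf Part $(b)$.}
The claim is trivial if $\lambda\sqrt s>\mu r$, so assume $\lambda\sqrt s\le\mu r$. Let $\theta$ be stationary, with support $S$ of size $k$, and let $Q=\ip{\nabla R(\theta)}{\Delta}$. Take the inner product of \eqref{eq:kkt} with $\Delta$. Since $\nu\ip{\theta}{\Delta}\ge0$, \eqref{eq:decomp} gives
\begin{equation}\label{eq:basic}
Q+\lambda\|\Delta\|_1\le|\ip{\nabla D_n(\theta)}{\Delta}|+2\lambda\sqrt s\,\|\Delta\|_2.
\end{equation}
It suffices to prove
\begin{equation}\label{eq:goal}
|\ip{\nabla D_n(\theta)}{\Delta}|\le\lambda\|\Delta\|_1.
\end{equation}
Indeed, we then have $\mu\|\Delta\|_2^2\le Q\le2\lambda\sqrt s\|\Delta\|_2$, whence
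\begin{equation}\label{eq:Q}
\|\Delta\|_2\le2\lambda\sqrt s/\mu,\qquad Q\le4\lambda^2s/\mu.
\end{equation}
If $\lambda\ge C(\omega+\sqrt p/n)$, then \eqref{eq:goal} follows from Theorem~\ref{thm:uniform}. It remains to treat the case $\lambda\ge K\kappa^{1/3}\omega$, for a large constant $K$.

By \eqref{eq:kkt}, $|\partial_j\hR(\theta)|\ge\lambda$ for $j\in S$. Lemma~\ref{lem:net} then gives $\lambda\sqrt k\le\|\nabla R(\theta)\|_2+C\omega\sqrt k$. Therefore, as soon as $\lambda\ge2C\omega$ and $\kappa<\infty$,
\begin{equation}\label{eq:support}
\lambda^2k\le4\|\nabla R(\theta)\|_2^2\le4\kappa\mu Q.
\end{equation}
Both $\theta$ and $\Delta$ are $(k+s)$-sparse, and $\omega\sqrt s\le\lambda\sqrt s\le\mu r$. So \eqref{eq:basic} and Lemma~\ref{lem:net} give $Q\le C(\omega\sqrt k+1)$. Substitute this in \eqref{eq:support}, solve for $\sqrt k$ and use $\sqrt s\le\mu r/\lambda$. The result is
\[
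\sqrt{k+s}\le C\Big(\frac{\kappa\omega}{\lambda^2}+\frac{\sqrt\kappa}{\lambda}\Big).
\]
The first inequality of Theorem~\ref{thm:uniform} now yields
\[
\frac{|\ip{\nabla D_n(\theta)}{\Delta}|}{\|\Delta\|_1}\le C\big(\omega+\omega^2\sqrt{k+s}\big)\le C\lambda\Big(\frac\omega\lambda+\frac{\kappa\omega^3}{\lambda^3}+\frac{\sqrt\kappa\,\omega^2}{\lambda^2}\Big)\le\frac{3C}{K}\lambda.
\]
Here $C$ does not depend on $K$, so \eqref{eq:goal} holds for large $K$.

\medskip
\noindent{\bf Part $(c)$.}
A global minimizer exists and is stationary. Since $\lambda\sqrt s\le\mu r$, \eqref{eq:Q} and \eqref{eq:support} show that every stationary point lies in $\Ball(\theta_0,\eps_0)$ and has at most $16\kappa s$ non-zero entries. If $\theta,\theta'$ are stationary, then $\theta-\theta'$ and all points of the segment $[\theta,\theta']$ have at most $\min\{32\kappa s,p\}$ non-zero entries. By Lemma~\ref{lem:net} and the condition on $n$,
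\[
\ip{\nabla\hR(\theta)-\nabla\hR(\theta')}{\theta-\theta'}\ge\tfrac\mu2\|\theta-\theta'\|_2^2.
\]
The left side is non-positive, by \eqref{eq:kkt} and the monotonicity of subdifferentials and normal cones. Hence $\theta=\theta'$. \qed

\section{Proof of Theorem \ref{thm:lower}: The lower bound}

All constants in this and the following sections are universal.

\subsection{The model}

We use constants $A$, $M$ and $\Lambda_0$, to be chosen in this order, with $\Lambda_0$ an integer. The model has two parameters: an integer $m$ with $\Lambda_0n\le m\le p-s$, and a real number $h$. Set
\[
\Lambda=\frac mn,\qquad1\le h\le\sqrt\Lambda,\qquad\eps=\frac h\Lambda,\qquad\lambda_*=\min\Big\{1,\frac{\sqrt m}{n}\Big\},\qquad\beta=\min\{\lambda_*,s^{-1/2}\}.
\]
Note that $\eps\le\Lambda_0^{-1/2}$ and $\Lambda/\sqrt m=\sqrt m/n$. Split the parameter vector as
\[
\theta=(t,y,x,x')\in\R\times\R^{s-1}\times\R^m\times\R^{p-s-m},\qquad\theta_0=(1,\beta\one,0,0).
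\]
We always write $w=x/\eps$, and $e=\one/\sqrt m\in\R^m$. The data are uniform on $\{-1,1\}^m$.

Fix three smooth functions:
\begin{itemize}
\item an even function $\rho$ with $0\le\rho''\le1$, $\rho(u)=u^2/2$ for $|u|\le20$ and $\rho''(u)=0$ for $|u|\ge21$, so that $|\rho'|\le21$;
\item a cutoff $\chi(w)\in[0,1]$, which is a fixed function of $\|w\|_2$, equal to $1$ for $\|w\|_2\le20$ and to $0$ for $\|w\|_2\ge21$;
\item a step $\psi:\R\to[0,1]$, equal to $0$ on $(-\infty,1/40]$ and to $1$ on $[1/20,\infty)$.
\end{itemize}
Define
\begin{align}
R(\theta)&=\tfrac12\|\theta-\theta_0\|_2^2+h\,\rho\big(\ip ew-6(1-t)\big)+Mh\eps\sum_{j=1}^m\rho(w_j),\label{eq:R}\\
U(\theta;z)&=h\eps\,\cos(t/\eps)\,\chi(w)\,\psi\big(\ip wz/\sqrt\Lambda\big),\label{eq:U}\\
\ell(\theta;z)&=R(\theta)-Mh\eps\,\ip wz/\sqrt\Lambda-A\big[U(\theta;z)-\E U(\theta;Z)\big].\label{eq:loss}
\end{align}
Then $\E\ell=R$. The second term of $R$ pushes all coordinates of $x$ upwards while $t$ is far from $1$, and this offsets the $\ell_1$ penalty on $x$. The linear term in $\ell$ then correlates $x$ with the sample mean. That switches on the oscillating term $U$ for a constant fraction of the sample, which stops the motion of $t$. The block $y$ makes large values of $\lambda$ costly.

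\begin{lemma}\label{lem:verify}
The risk $R$ is minimized at $\theta_0\in\Ball(r/3)$ and $\nabla^2R\succeq I$. The number $H=\sup\|\nabla^2R\|_\op$ satisfies
\[
\max\{h/\eps^2,M\Lambda\}\le H\le C\Lambda^2/h.
\]
Assumptions \ref{a1}--\ref{a3} hold with universal constants. So does Assumption~\ref{a4} if $h=1$ and $m\le\Lambda_0n^2$.
\end{lemma}

\begin{proof}
All three terms of \eqref{eq:R} are convex and minimized at $\theta_0$, and $\|\theta_0\|_2\le\sqrt2$. The Hessian is largest at $\theta_0$, where the three terms have Hessians of norm $1$, $h(\eps^{-2}+36)$ and $M\Lambda$. Since $h/\eps^2=\Lambda^2/h\ge\Lambda\ge h$, the bounds on $H$ follow.

Fix $\theta$ and a unit vector $v$ with $x$-block $v_x$. Let $V=|\ip{v_x}{Z}|$ and $G=|\ip wZ|\,\one\{\|w\|_2\le21\}$. Both have $\psi_2$ norm at most $C$. All derivatives of $U$ vanish unless $\sqrt\Lambda\le40G$. By the chain rule,
\begin{equation}\label{eq:derivs}
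|\partial_v^jU(\theta;Z)|\le C_j\,h\eps^{1-j}\big(1+V/\sqrt\Lambda\big)^j\,\one\{\sqrt\Lambda\le40G\}.
\end{equation}
We have $h\eps^{1-j}\le\Lambda^{j/2}$ for $j=1,2$, and for all $j$ if $h=\sqrt\Lambda$. In these cases the right side is at most $C_j(40G+V)^j$. The linear term of \eqref{eq:loss} has directional derivative at most $MV$ in absolute value. This proves Assumptions \ref{a1} and \ref{a2}, and Remark~\ref{rem:higher}.

Since $1/\eps\le p$ and $V\le\sqrt p$, the second and third derivatives of $\ell$ are bounded by a fixed polynomial in $p$. This is Assumption~\ref{a3}. For coordinate directions $V\le1$, so $\|\nabla\ell\|_\infty\le C(h+\Lambda/\sqrt m)$. This gives the last claim.
\end{proof}

\subsection{Landscape of the empirical risk}

Let $\xi=n^{-1/2}\sum_iz_i\in\R^m$, and let $\mathbf Z$ be the $n\times m$ data matrix. For a large constant $C$, define the event
\[
\mathcal G=\Big\{\|\xi\|_2\le2\sqrt m,\quad\frac1m\sum_j(\xi_j)_+^2\ge\frac25,\quad\Big|\frac1m\sum_j\xi_j\Big|\le\frac1{200},\quad\|\mathbf Z\|_\op\le C\sqrt m\Big\}.
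\]
The $\xi_j$ are independent, symmetric and $1$-sub-Gaussian, with unit variance, and $m\ge n$. By Bernstein's inequality and the norm bound for matrices with independent sub-Gaussian entries \cite[Theorem 4.4.5]{Ver}, we have $\Prob(\mathcal G^c)\le Ce^{-cm}\le e^{-n}$ for large $\Lambda_0$. The rest of the proof is deterministic on $\mathcal G$.

The empirical risk can be written as
\[
\hR(\theta)=\tfrac12(t-1)^2+\tfrac12\|y-\beta\one\|_2^2+\tfrac12\|x'\|_2^2+\Phi_t(x)-Ah\eps\cos(t/\eps)\Psi(w),
\]
where
\begin{align*}
\Phi_t(x)&=\tfrac12\|x\|_2^2+h\rho\big(\ip ew-6(1-t)\big)+Mh\eps\Big[\sum_j\rho(w_j)-\frac{\ip w\xi}{\sqrt m}\Big],\\
\Psi(w)&=\chi(w)\Big[\frac1n\sum_{i=1}^n\psi\big(\ip w{z_i}/\sqrt\Lambda\big)-\E\psi\big(\ip wZ/\sqrt\Lambda\big)\Big].
\end{align*}
The function $\Phi_t$ is strongly convex with $\nabla^2\Phi_t\preceq HI$. It satisfies $\nabla^2\Phi_t\succeq M\Lambda I$ where $\|w\|_2\le20$.

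\begin{lemma}\label{lem:switch}
On $\mathcal G$ we have $|\Psi|\le1$ and $\|\nabla_w\Psi\|_2\le C$ everywhere. There is $c_1>0$, independent of $A$ and $M$, such that for large $\Lambda_0$,
\[
\|w\|_2\le13\ \text{ and }\ \ip w\xi\ge\sqrt m/10\quad\Longrightarrow\quad\Psi(w)\ge c_1.
\]
\end{lemma}

\begin{proof}
Let $a_i=\ip w{z_i}/\sqrt\Lambda$. The gradient of $\frac1n\sum_i\psi(a_i)$ has norm at most $\|\psi'\|_\infty\|\mathbf Z\|_\op/\sqrt{n\Lambda}\le C$. The gradient of the expectation has norm at most $\|\psi'\|_\infty/\sqrt\Lambda$. This gives the first statement.

Under the two conditions on $w$,
\[
\frac1n\sum_ia_i=\frac{\ip w\xi}{\sqrt m}\ge\frac1{10},\qquad\frac1n\sum_ia_i^2=\frac{\|\mathbf Zw\|_2^2}{m}\le C.
\]
By the Paley--Zygmund argument, at least a fraction $2c_1$ of the $a_i$ exceed $1/20$, for a constant $c_1>0$. On the other hand $\E\psi(\ip wZ/\sqrt\Lambda)\le\Prob(\ip wZ\ge\sqrt\Lambda/40)\le e^{-c\Lambda}\le c_1$. Finally $\chi(w)=1$.
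\end{proof}

The next lemma shows that the minimizer over $x$ of the convex part is correlated with the sample mean, uniformly in $\lambda\le\lambda_*$.

\begin{lemma}\label{lem:valley}
Let $0\le\lambda\le\lambda_*$ and $M\ge1$, and let $x^*(t)=\eps w^*(t)$ minimize $\Phi_t(x)+\lambda\|x\|_1$ over $\R^m$. On $\mathcal G$, for $|t|,|t'|\le1/2$,
\[
\|w^*(t)\|_2\le12,\qquad\ip{w^*(t)}{\xi}\ge\tfrac3{20}\sqrt m,\qquad\|x^*(t)-x^*(t')\|_2\le\tfrac6M|t-t'|.
\]
Consequently $\Psi(w)\ge c_1$ whenever $\|x-x^*(t)\|_2\le\eps/40$.
\end{lemma}

\begin{proof}
First replace each $\rho(w_j)$ in $\Phi_t$ by $w_j^2/2$. We show that the minimizer of the modified problem has $\|w\|_2\le12$. It then satisfies the optimality conditions of the original convex problem, so it equals $w^*(t)$.

The optimality conditions of the modified problem are
\[
(Mh+\eps)w_j=\Soft_\lambda\Big(\frac{Mh\,\xi_j}{\sqrt m}+F\Big),\qquad F=-\frac{\Lambda}{\sqrt m}\,\rho'\big(\ip ew-6(1-t)\big).
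\]
Put $\alpha=Mh/(Mh+\eps)\in[\frac12,1]$ and $f=\sqrt m(F-\lambda)/(Mh+\eps)$. Since $u-\lambda\le\Soft_\lambda(u)\le(u-\lambda)_+$,
\begin{equation}\label{eq:sandwich}
\alpha\xi_j+f\le\sqrt m\,w_j\le(\alpha\xi_j+f)_+.
\end{equation}

Suppose $f<0$. Then $\ip ew\le\frac1m\sum_j|\xi_j|\le2$, while $6(1-t)\ge3$. Hence $F\ge\Lambda/\sqrt m\ge\lambda$, which contradicts $f<0$. So $f\ge0$. It follows that $F\ge0$, and thus $\ip ew\le6(1-t)\le9$. Averaging the left inequality of \eqref{eq:sandwich} gives $f\le10$. Since $\sqrt m|w_j|\le|\xi_j|+f$, we get $\|w\|_2\le12$.

By \eqref{eq:sandwich}, $\sqrt mw_j-f$ equals $\alpha\xi_j$ if $\xi_j\ge0$, and is non-positive otherwise. Therefore
\[
\frac{\ip w\xi}{\sqrt m}\ge\frac\alpha m\sum_j(\xi_j)_+^2+\frac fm\sum_j\xi_j\ge\frac15-\frac1{20}.
\]

Next, we have
\begin{equation}\label{eq:Philip}
\|\nabla\Phi_t(x)-\nabla\Phi_{t'}(x)\|_2\le6\Lambda|t-t'|.
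\end{equation}
Both minimizers lie in a ball on which $\Phi_t$ is $M\Lambda$-strongly convex, and the Lipschitz bound follows. The last claim follows from Lemma~\ref{lem:switch}, because $\|\xi\|_2\le2\sqrt m$.
\end{proof}

We now fix the constants. Let $A=260/c_1$. Suppose $\lambda\le\lambda_*\le1$, $|t|\le1/2$ and $\|x\|_2\le3$. Every subgradient of $L_n$ with respect to $t$ has the form
\begin{equation}\label{eq:tforce}
Ah\,\Psi(w)\sin(t/\eps)+\zeta,\qquad|\zeta|\le\tfrac32+126h+\tfrac14+\lambda\le129h.
\end{equation}
The gradient with respect to $x$ of the differentiable part of $L_n$ has the form
\begin{equation}\label{eq:xforce}
\nabla\Phi_t(x)+g,\qquad g=-Ah\cos(t/\eps)\nabla_w\Psi(w)-q'(x).
\end{equation}
By Lemma~\ref{lem:switch}, there is a constant $C_1\ge A+129$, independent of $M$, with $\|g\|_2\le C_1h$. We set $M=1600\,C_1$. Finally, we take $\Lambda_0$ large enough for the statements above and for $\eps\le1/C_1$.

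\begin{lemma}\label{lem:localmin}
On $\mathcal G$, for $\lambda\le\lambda_*$, the objective $L_n$ has a local minimum with $|t|\le\pi\eps/2$.
\end{lemma}

\begin{proof}
The objective is the sum of a function of $(t,x)$ and a function of $(y,x')$. The second is coercive, since $|q(u)|\le u^2/4$. The optimality conditions and $|q'(u)|\le|u|/2$ show that its minimizers have $|y_j|\le2\beta$ and $x'=0$.

Minimize the first function over
\[
\mathcal D=\big\{|t|\le\pi\eps/2,\ \|x-x^*(0)\|_2\le\eps/80\big\}.
\]
On $\mathcal D$ we have $\|x-x^*(t)\|_2\le\eps/80+10\eps/M\le\eps/40$, so $\Psi\ge c_1$. If $|t|=\pi\eps/2$, then by \eqref{eq:tforce} moving $t$ towards zero decreases the objective.

If $\|x-x^*(0)\|_2=\eps/80$, move $x$ towards $x^*(0)$ at unit speed. By strong convexity, $\Phi_0+\lambda\|\cdot\|_1$ decreases at rate at least $M\Lambda\eps/80=20C_1h$. By \eqref{eq:Philip} and \eqref{eq:xforce}, the remaining terms change at rate at most $10h+C_1h$. So the objective decreases again.

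The minimum over $\mathcal D$ is therefore attained in the interior. Together with a minimizer in $(y,x')$, it gives a local minimum of $L_n$ in the interior of $\Ball(5)$.
\end{proof}

\subsection{Proximal gradient algorithm}

For any $\lambda\ge0$, since $\gamma\le1/H\le1/2$ and $|q'(u)|\le|u|/2$, one step of \eqref{eq:pgd} satisfies
\begin{equation}\label{eq:y}
|y_j(k+1)|\le(1-\gamma/2)|y_j(k)|+\gamma(\beta-\lambda)_+,\qquad|x_j'(k+1)|\le(1-\gamma/2)|x'_j(k)|,
\end{equation}
with or without the projection. In particular $\|y(k)\|_2\le2$ and $\|x'(k)\|_2\le2$ for all $k$.

\begin{lemma}\label{lem:dynamics}
On $\mathcal G$, let $\lambda\le\lambda_*$, $\gamma\le1/H$, $\|\theta(0)\|_2\le2$ and $|t(0)|\le1/4$. Then $|t(k)|\le1/2$ for all $k$.
\end{lemma}

\begin{proof}
We study the iteration without projection. Let $\bar k$ be the first index at which $|t|>1/2$ or $\|x\|_2>3$. We show that $\bar k=\infty$. The iterates then stay in $\Ball(5)$, so they coincide with those of \eqref{eq:pgd}.

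\medskip
\noindent{\bf Step 1.} \emph{One-step bounds.}
Let $k<\bar k$. Soft thresholding moves a scalar by at most $\gamma\lambda$, so $t(k)-t(k+1)$ is $\gamma$ times an expression of the form \eqref{eq:tforce}. Since $\gamma h\le\eps^2$,
\begin{equation}\label{eq:tstep}
|t(k+1)-t(k)|\le C_1\gamma h\le\eps.
\end{equation}

Let $d_k=\|x(k)-x^*(t(k))\|_2$, and let $B$ be the average of $\nabla^2\Phi_{t(k)}$ over the segment joining these two points. At least a fraction $\min\{1,\eps/d_k\}$ of the segment has $\|w\|_2\le13$. Hence $M\Lambda\min\{1,\eps/d_k\}I\preceq B\preceq HI$. The map $\Soft_{\gamma\lambda}$ is non-expansive, and $x^*(t)$ is a fixed point of $x\mapsto\Soft_{\gamma\lambda}(x-\gamma\nabla\Phi_t(x))$. By \eqref{eq:xforce},
\[
\|x(k+1)-x^*(t(k))\|_2\le\|I-\gamma B\|_\op\,d_k+C_1\gamma h.
\]
If $|t(k+1)|\le1/2$, then Lemma~\ref{lem:valley} and \eqref{eq:tstep} give
\begin{equation}\label{eq:rec}
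d_{k+1}\le d_k-\gamma M\Lambda\min\{d_k,\eps\}+2C_1\gamma h.
\end{equation}

\noindent{\bf Step 2.} \emph{The block $x$ approaches $x^*$ before $t$ has moved far.}
Recall that $M\Lambda\eps=1600C_1h$. If $d_k\ge\eps/40$, then \eqref{eq:rec} gives $d_{k+1}\le d_k-20C_1\gamma h$. By \eqref{eq:tstep}, in such a step $t$ moves by at most $1/20$ of the decrease of $d_k$. The right side of \eqref{eq:rec} is non-decreasing in $d_k$, because $\gamma M\Lambda\le1$. So once $d_k\le\eps/40$, this bound persists.

Since $d_0\le2+12\eps\le5/2$, the total displacement of $t$ up to the first time that $d_k\le\eps/40$ is at most $1/8$. Also $d_k\le2+12\eps$ throughout.

\medskip
\noindent{\bf Step 3.} \emph{The coordinate $t$ is trapped.}
When $d_k\le\eps/40$ we have $A\Psi\ge260$. By \eqref{eq:tforce}, $t$ then decreases if $\sin(t/\eps)\ge1/2$ and increases if $\sin(t/\eps)\le-1/2$. Each of these conditions holds on intervals of length $2\pi\eps/3$ that repeat with period $2\pi\eps$. The steps have length at most $\eps$. Hence $t$ cannot cross an interval of the first kind upwards, or one of the second kind downwards. It stays within $8\eps$ of its value at the start of this phase.

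\medskip
\noindent{\bf Step 4.} \emph{Conclusion.}
We have shown that $|t(k)|\le3/8+8\eps$ for $k<\bar k$. If $\bar k$ were finite, \eqref{eq:tstep} would give $|t(\bar k)|\le3/8+9\eps\le1/2$. Then \eqref{eq:rec} would apply to the last step and give $\|x(\bar k)\|_2\le d_{\bar k}+12\eps\le2+24\eps\le3$. This contradicts the definition of $\bar k$.
\end{proof}

\subsection{Proof of the main theorem}

Work on $\mathcal G$. The first coordinate of $\theta_0$ equals $1$. So for $\lambda\le\lambda_*$, Lemmas \ref{lem:localmin} and \ref{lem:dynamics} give $(i)$ and $(ii)$ with distance $1/2$.

For $\lambda>\lambda_*\ge\beta$, \eqref{eq:y} shows that $y(k)\to0$. It also shows that every fixed point, and in particular every global minimizer, has $y=0$. This gives $(i)$ and $(ii)$ with distance $\beta\sqrt{s-1}\ge\frac12\min\{1,\lambda_*\sqrt s\}$.

It remains to choose the parameters so that $\lambda_*\ge\underline\lambda$. For part $(a)$, take $h=1$ and $m=\min\{p-s,\Lambda_0n^2\}$. Then Assumption~\ref{a4} holds and $\lambda_*\ge\min\{1,\sqrt{p/2}/n\}$.

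For part $(b)$, take $h=\sqrt\Lambda$ and $m=\min\{p-s,\lfloor cn\kappa^{2/3}\rfloor\}$. By Lemma~\ref{lem:verify}, $H\le C\Lambda^{3/2}\le\kappa$ if $c$ is small, and $\lambda_*\ge c_0\min\{1,\sqrt p/n,\kappa^{1/3}/\sqrt n\}$. In both cases $m\ge\Lambda_0n$ if $C_0$ is large. \qed

\section{Proof of Proposition \ref{prop:rsc}}

Take $m=p-s$ and $h=1$, so that $\eps=n/m$. Write $\theta=(y,x)\in\R^s\times\R^m$, $\theta_0=(\one/\sqrt s,0)$ and $t=\ip{\theta}{\theta_0}$. With $U$ as in \eqref{eq:U}, let
\[
\ell(\theta;z)=\tfrac12\|\theta-\theta_0\|_2^2-A\big[U(\theta;z)-\E U(\theta;Z)\big].
\]
The bound \eqref{eq:derivs} still holds, and gives Assumptions \ref{a1}--\ref{a4}. Since $U$ vanishes near $x=0$, we have $\nabla\hR(\theta_0)=0$. The component $y^\perp$ of $y$ orthogonal to $\one$ enters only through $\frac12\|y^\perp\|_2^2$, and we set it to zero. Then
\[
\hR=\tfrac12(1-t)^2+\tfrac12\eps^2\|w\|_2^2-A\eps\cos(t/\eps)\Psi(w).
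\]
On $\mathcal G$, the vector $\hat w=\xi/\sqrt m$ has $\|\hat w\|_2\le2$ and $\ip{\hat w}{\xi}\ge\frac25\sqrt m$. So $A\Psi(\hat w)\ge260$ by Lemma~\ref{lem:switch}.

\medskip
\noindent{\bf Part $(a)$.}
Take $t=\pi\eps/2$ and $w=\hat w$. Then $\frac12\le\|\Delta\|_2\le1$ and $\|\Delta\|_1\le\sqrt s+2\eps\sqrt m\le\sqrt s+3n/\sqrt p$. The cosine vanishes at this point, so
\[
\ip{\nabla\hR(\theta)}{\Delta}=\|\Delta\|_2^2-A\Psi(\hat w)(1-t)\le-1.
\]

\noindent{\bf Part $(b)$.}
On the boundary of $\{|t|\le\pi\eps/2,\ \|w\|_2\le21\}$ the last term of $\hR$ vanishes, so $\hR\ge\frac12-2\eps$ there. At $(t,w)=(0,\hat w)$ we have $\hR\le\frac12+2\eps^2-260\eps$. Hence the interior contains a local minimum. It satisfies $\|\Delta\|_2\ge1-t\ge\frac12$. If $n\le\sqrt{sp}/100$, it also satisfies $\|\theta\|_1\le2\eps\sqrt s+21n/\sqrt m<\sqrt s$. \qed

\section{Proof of Theorem \ref{thm:nonunique}: Failure of uniqueness}

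Let $m=\min\{p-s,\lfloor\kappa s/18\rfloor\}\ge s$ and $b=\sqrt{m/s}\ge1$. Write $\theta=(y,x,x')\in\R^s\times\R^m\times\R^{p-s-m}$, $\theta_0=(\one/\sqrt s,0,0)$ and $t=\ip\theta{\theta_0}$. Decompose $x=ue+v$, where $e=\one/\sqrt m$ and $v\perp e$, and identify $e^\perp$ isometrically with $\R^{m-1}$. We take
\[
R(\theta)=\tfrac12\|\theta-\theta_0\|_2^2+\rho(1-t-4bu),\qquad\ell(\theta;z)=R(\theta)+\mathcal N(v;z),
\]
with a centered noise $\mathcal N$ defined below. Then $I\preceq\nabla^2R\preceq(2+16b^2)I\preceq\kappa I$, and $\|\nabla R\|_\infty\le C$ on $\Ball(5)$.

\medskip
\noindent{\bf Step 1.} \emph{All coordinates of $x$ are active.}
Let $l=\lambda\sqrt s\le1/2$. On the open set where $y$ and $x$ have positive entries, the penalty equals $l(t+bu)+\lambda\|x'\|_1$. On this set the objective is therefore the sum of a convex function of $(y,u,x')$ and of
\[
f(v)=\tfrac12\|v\|_2^2+\frac1n\sum_{i=1}^n\mathcal N(v;z_i).
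\]
The convex function is minimized at $x'=0$ and $y=t\one/\sqrt s$, with
\[
t=1-l+E,\qquad u=\frac{bl}{1+8b^2},\qquad\text{where }E=\frac{l(1+4b^2)}{2+16b^2}\in(0,l).
\]
Indeed, these values satisfy $1-t-4bu=E$, and the first-order conditions are $1-t+E=l$ and $u-4bE+bl=0$. We have $t\ge1/2$ and $u/\sqrt m\ge\lambda s/(9m)\ge p^{-2}/9$. Thus every local minimum of $f$ with $\|v\|_2<p^{-2}/9$ gives a local minimum of \eqref{eq:problem}.

\medskip
\noindent{\bf Step 2.} \emph{Encode the sample in $v$.}
Let $Z$ be uniform on $\{1,\dots,2n\}$. A sample has a histogram $\mathsf c\in\mathbb N^{2n}$ with sum $n$, and there are at most $\binom{3n-1}{n}\le8^n$ histograms. We separate them by random linear measurements, as in the coin-weighing argument of \cite{ER}.

Draw $g_1,\dots,g_{2n}$ independently and uniformly from $[-1,1]^{m-1}$. For $\mathsf c\ne\mathsf c'$, the coordinates of $\sum_j(\mathsf c_j-\mathsf c'_j)g_j$ are independent, with densities bounded by $1/2$. So this vector has norm at most $1/p$ with probability at most $p^{-(m-1)}$. If $c_0$ is small, then $64^np^{-(m-1)}<1$. We can therefore fix the $g_j$ so that all these vectors have norm larger than $1/p$.

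Subtract from the $g_j$ their mean, which does not change these vectors, and then multiply them by $p^{-3}/40$. The points $v_{\mathsf c}=\frac1n\sum_j\mathsf c_jg_j$ now have norm at most $p^{-2}/20$. Their mutual distances exceed $2a$, where $a=p^{-4}/(80n)$.

\medskip
\noindent{\bf Step 3.} \emph{Place two wells near each $v_{\mathsf c}$.}
Let $W:\R^{m-1}\to[0,1]$ be the sum of two translates of a fixed smooth radial bump. They are supported on the balls of radius $1/4$ around $\pm e_1/2$, and equal $1$ at the centers. Let $\pi_{\mathsf c}=\|\mathsf c\|_0/(2n)\le1/2$, and define
\[
\mathcal N(v;z)=-\ip v{g_z}-a^2\sum_{\mathsf c}\big(\one\{\mathsf c_z>0\}-\pi_{\mathsf c}\big)\,W\Big(\frac{v-v_{\mathsf c}}a\Big).
\]
This noise is centered, and the terms of the sum have disjoint supports. Its gradient and Hessian are bounded by $C$, and its third derivative by $C/a\le Cp^6$. So Assumptions \ref{a1}--\ref{a4} hold.

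Let $\mathsf c$ be the histogram of the sample. For $\|v-v_{\mathsf c}\|_2\le a$ we have, up to an additive constant,
\[
f(v)=\tfrac12\|v-v_{\mathsf c}\|_2^2-a^2(1-\pi_{\mathsf c})\,W\Big(\frac{v-v_{\mathsf c}}a\Big).
\]
Consider the two balls of radius $a/4$ around $v_{\mathsf c}\pm ae_1/2$. The right side is non-negative on their boundaries, and at most $a^2/8-a^2/2<0$ at their centers. Hence each ball contains a local minimum of $f$ in its interior. Both minima have norm at most $p^{-2}/20+a<p^{-2}/9$, and Step 1 concludes the proof. \qed

\end{document}
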